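# Convergence and Collapse of Conformal Energy Minimization for Disk Parameterizations under Mesh Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal energy minimization (CEM) computes a disk parameterization of a triangular mesh by letting the boundary vertices slide on the unit circle, with no Möbius normalization. We ask which Riemann map it selects when a fixed mesh is uniformly subdivided. For almost every mesh with a saddle vertex or a reentrant corner, the answer is none. On a mesh with such a vertex, a Riemann map can be a limit of local minimizers only if its most singular vertices satisfy a balancing condition, and this requires at least three of them. Three symmetric reentrant corners suffice. We also study the maps of least energy among those whose boundary polygon surrounds the origin. They converge along subsequences to Riemann maps exactly when there is no saddle vertex and no reentrant corner. Otherwise they collapse, and we determine the exact orders of their energy and of the scale of the collapse. No Delaunay condition is needed.

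**Key words.** disk conformal parameterization, conformal energy minimization, subdivision, Möbius invariance

**AMS subject classifications.** 30C30, 52C26, 65D18, 65N30

## 1. Introduction

A simply connected surface with boundary has a three-parameter family of Riemann maps onto the unit disk. Each has zero conformal energy. Discretization preserves the invariance of this energy under rotations of the disk, but not under the other Möbius transformations. Unless a normalization is imposed, the discretization error therefore decides which point is sent to the origin.

The convergence theorems known to us remove this freedom. The finite element analyses of Hutchinson [10], Tsuchiya [17], and Dziuk and Hutchinson [8] impose normalization conditions. Dym, Lipman, and Slutsky [7] map onto a triangle and pin three boundary points. Zhang and Tan [19] analyze the discrete conformal energy for smooth surfaces and maps with uniformly Lipschitz gradients.

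Building on [18], Kuo, Lin, Yueh, and Yau [11] minimize the discrete conformal energy over all ordered boundary angles, fixing only the rotation. On a fixed mesh, they prove convergence of a descent iteration and give conditions for a nontrivial local minimizer to exist. Tan and Zhang [16] later observed degenerate solutions in experiments with a closely related energy and added an area penalty. To our knowledge, it has not been determined which Riemann map the local minimizers in [11] approach as the mesh is refined.

In this paper, we study this question for the subdivision of a fixed mesh $\mathcal M$ with mesh parameter $h\to0$. Let $\alpha_x$ be the total angle of $\mathcal M$ at a point $x$. The *exponent* of $x$ is $\lambda_x=2\pi/\alpha_x$ in the interior and $\lambda_x=\pi/\alpha_x$ on the boundary. Set

$$\lambda=\min_{x\in\mathcal M}\lambda_x\le1,\qquad \mu=\max_{x\in\partial\mathcal M}\lambda_x\ge1 .$$

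Thus $\lambda<1$ means that there is a saddle vertex or a reentrant corner. In that case we call the vertices in $S=\{x:\lambda_x=\lambda\}$ *dominant*. We obtain three results.

- If $\lambda<1$ and there are at most two dominant vertices, no sequence of local minimizers converges to a Riemann map (Theorem 5.5).
- Among maps whose boundary polygon surrounds the origin, the least energy has exact order $h^{2(\lambda+\mu)/(1+\mu)}$. If $\lambda=1$, the minimizers converge along subsequences to Riemann maps. If $\lambda<1$, they collapse, and their zeros lie at distance of order $h^{(1-\lambda)/(1+\mu)}$ from the boundary. In that case every convex corner also traps a local minimizer (Theorems 4.1 and 4.2).
- If $\lambda<1$, the dominant vertices lie on the boundary, and the mesh has a rotational symmetry of order at least three, then convergent local minimizers exist (Theorem 6.1).

Several ingredients have precedents. The exponents $\lambda_x$ govern the error estimates of Bobenko and Skopenkov [3] on polyhedral surfaces. The continuous part of Lemma 3.3 is the stability theorem of Deng, Sun, and Wei [6]; we include a short argument in the spirit of [9]. Testing stability with conformal vector fields of the target is classical [13]. In other problems, Möbius maps selected by a perturbed energy appear in [12], and local minimizers with zeros near the boundary appear in [2].

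We write $\mathbb D$ for the closed unit disk, $|x-y|$ for the intrinsic distance on $\mathcal M$, $\|\cdot\|$ for the $L^2(\mathcal M)$ norm, and $\langle\varphi,\psi\rangle=\operatorname{Re}\int\varphi\bar\psi$. Positive constants $c,C$ are independent of $h$, and $X\asymp Y$ means $cY\le X\le CY$.

Section 2 collects facts about Riemann maps, and Section 3 proves the energy estimates. Section 4 treats the least-energy maps, and Section 5 treats arbitrary local minimizers. Symmetric meshes and examples follow in Section 6, and Section 7 concludes.

## 2. Riemann maps of a mesh

Let $\mathcal M$ be an oriented triangular mesh homeomorphic to a closed disk. Derivatives are taken in an oriented isometric coordinate $z$ on each face. A *Riemann map* is a homeomorphism $\mathcal M\to\mathbb D$ that is holomorphic in the interior. Fix one, $\Psi$.

Near a point $x$ placed at $z=0$, the map $\Psi$ is a holomorphic function of $z^{\lambda_x}$ with nonzero derivative. At boundary points this follows from Schwarz reflection. Put $\omega(x,t)=\prod_v(|x-v|+t)^{\lambda_v-1}$, where $v$ runs over the vertices of $\mathcal M$. The homogeneity of power maps gives

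$$|\Psi'(x)|\asymp\omega(x,0),\qquad |\Psi(x)-\Psi(y)|\asymp|x-y|\,\omega(x,|x-y|).\tag{2.1}$$

Only the factor of the vertex nearest to $x$ matters, so $t\,\omega(x,t)$ is comparable to an increasing function of $t$. Near a vertex with $\lambda_v\ne1$ we have $|\Psi''/\Psi'|\asymp|x-v|^{-1}$. Away from such vertices, $\Psi''$ is bounded.

Let $M_b(w)=(w+b)/(1+\bar bw)$. Every Riemann map is a rotation of $M_{-b}\circ\Psi$ for some $|b|<1$. With a Riemann map $F$ we associate

$$a=F^{-1}(0),\qquad b=\Psi(a),\qquad d=\operatorname{dist}(a,\partial\mathcal M),\qquad\delta=1-|b|,$$

and we call $a$ its *center*. From (2.1),

$$\delta\asymp d\,\omega(a,d)\ge c\,d^{\mu}.\tag{2.2}$$

Direct computation gives

$$|F'|=\frac{(1-|b|^2)|\Psi'|}{|1-\bar b\Psi|^2},\qquad \frac{F''}{F'}=\frac{\Psi''}{\Psi'}+\frac{2\bar b\,\Psi'}{1-\bar b\Psi},\tag{2.3}$$

$$|1-\bar b\Psi|\ge\max\{\delta,\ 1-|\Psi|,\ |\Psi-b|\}.\tag{2.4}$$

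A family of Riemann maps is precompact if $d\ge c$. If instead $d\to0$, then $|\nabla F|^2$, whose integral is $2\pi$, concentrates at $a$. In this case $\nabla F\rightharpoonup0$ in $L^2$, and $F$ differs from a unimodular constant by $o(1)$ in $L^2$.

## 3. Discrete CEM and energy estimates

Let $N\ge2$ and $h=1/N$. The mesh $\mathcal M_N$ is obtained by cutting each face of $\mathcal M$ into $N^2$ congruent triangles along lines parallel to its sides. Let $V_N$ be the space of continuous piecewise linear complex functions on $\mathcal M_N$, and let $I$ denote nodal interpolation. The conformal energy is the Dirichlet energy minus the signed area of the image:

$$E_C(f)=\tfrac12\|\nabla f\|^2-A(f)=2\|\bar\partial f\|^2 .$$

On $V_N$ this is the usual cotangent energy. In particular, a boundary edge has half the cotangent of its opposite angle as its weight. Formula (3.2b) of [11] is printed without this factor $\frac12$; our results concern the energy above, which is (2.2)–(2.4) of [11] with the signed area (3.11).

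Let $x_1,\dots,x_n$ be the boundary vertices of $\mathcal M_N$ in positive order, and write $f_j=f(x_j)$. The admissible set is

$$\mathcal A_N=\{f\in V_N: f_j=\mathrm e^{\mathrm i\theta_j},\ \theta_1\le\dots\le\theta_n\le\theta_{n+1}:=\theta_1+2\pi\}.$$

A *local minimizer* is a local minimizer of $E_C$ on $\mathcal A_N$. Eliminating the interior values and the rotation gives problem (5.2) of [11] with $\beta=1$.

The numbers $\theta_{j+1}-\theta_j$ are the *gaps*. Let $\mathcal P_N\subset\mathcal A_N$ consist of the maps with all gaps at most $\pi$, that is, those whose closed inscribed polygon contains the origin. Since $A(f)\le\pi$, the sublevel sets of $E_C$ in $\mathcal P_N$ are compact.

We use the standard interpolation and inverse estimates, as well as the discrete Sobolev inequality [4, Chapter 4]:

$$\operatorname{osc}_{\mathcal M}g\le C\sqrt{\log N}\,\|\nabla g\|,\qquad g\in V_N.\tag{3.1}$$

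If $\Phi$ has bounded second derivatives on the range of $g\in V_N$, the interpolation and inverse estimates give

$$\|\nabla I(\Phi\circ g)-\nabla(\Phi\circ g)\|\le CR(g),\qquad R(g):=h\|\nabla g\|_{L^4}^2\le C\|\nabla g\|^2.\tag{3.2}$$

The next two lemmas estimate how well a Riemann map can be approximated when its center may be close to the boundary. The letter $T$ denotes a triangle of $\mathcal M_N$.

**Lemma 3.1.** *Let $K\ge1$. Let $u\in\partial\mathcal M$ have exponent $\sigma\ge1$ and distance at least $1/K$ from every other point whose exponent differs from $1$. If $F$ is a Riemann map with $|a-u|\le Kd$, then*

$$\|\nabla(F-IF)\|+\max_T\operatorname{osc}_TF\le C_K\,(h/d+h^\lambda d^\sigma).$$

*Proof.* Put $t=|x-u|$. By (2.1) and (2.2), we have $\delta\asymp d^\sigma$, $|\Psi(u)-b|\le C\delta$, and $|\Psi(x)-\Psi(u)|\asymp t^\sigma$. Hence $|1-\bar b\Psi(x)|\ge c(d+t)^\sigma$ by (2.4).

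In the region $t\le1/(2K)$, formula (2.3) gives $|F'|\le C/d$ and

$$|F''|\le C\frac{d^\sigma t^{\sigma-2}}{(d+t)^{2\sigma}}\quad(\sigma>1),\qquad |F''|\le\frac{Cd}{(d+t)^3}\quad(\sigma=1).$$

So the integral of $|F''|^2$ over this region is at most $C/d^2$. Outside it, $|F'|\le Cd^\sigma|\Psi'|$ and $|F''|\le Cd^\sigma(|\Psi''|+|\Psi'|^2)$. The oscillation bound follows.

On a triangle containing a vertex $v$ with $\lambda_v<1$, both $\nabla F$ and $\nabla IF$ have $L^2$ norm $O(d^\sigma h^{\lambda_v})$. On all other triangles, use $\|\nabla(F-IF)\|_{L^2(T)}\le Ch\|F''\|_{L^2(T)}$. Those near such a vertex contribute at most

$$Ch^2d^{2\sigma}\int_{ch}^{\infty}\rho^{2\lambda_v-3}\,\mathrm d\rho\le Cd^{2\sigma}h^{2\lambda_v}$$

to the squared error. The rest contribute $O(h^2/d^2+h^2d^{2\sigma})$. ∎

For $F$ in a precompact family, the lemma applies with a fixed $u$. Moreover, $|\nabla IF|\le C(\rho+h)^{\lambda-1}$, where $\rho$ is the distance to the vertices of $\mathcal M$. Thus $\nabla F$ and $\nabla IF$ are bounded in $L^s$ for some $s>2$. With the Sobolev embedding we obtain, for $e\in H^1$,

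$$\|F-IF\|_{H^1}+\max_T\operatorname{osc}_TF\le Ch^\lambda,\qquad \|e\nabla F\|+\|e\nabla IF\|\le C\|e\|_{H^1}.\tag{3.3}$$

Also $R(IF)^2\le C(h^{4\lambda}+h^2\log N)$. If $\lambda<1$, this bound and the preceding proof show that, for every fixed neighborhood $W$ of $S$,

$$R(IF)=o(h^\lambda),\qquad\|\nabla(F-IF)\|_{L^2(\mathcal M\setminus W)}=o(h^\lambda).\tag{3.4}$$

**Lemma 3.2.** *For every Riemann map $F$ and every $g\in V_N$,*

$$\|\nabla(F-g)\|\ge c\,\big(\min\{1,h/d\}+h^\lambda\delta\big),$$

*where $c$ is independent of $F$ and $g$.*

*Proof.* Suppose that a disk $D$ with center $x$ and radius $r$ lies in one triangle. Since $\partial g$ is constant on $D$, the Taylor expansion of $F'$ gives

$$\int_D|\partial(F-g)|^2\ge\tfrac\pi2r^4|F''(x)|^2.\tag{3.5}$$

Choose $p\in\partial\mathcal M$ with $|p-a|\le Cd$ and at distance at least $cd$ from the vertices of $\mathcal M$. By (2.1) and (2.2), $|\Psi(p)-b|\asymp\delta\asymp d|\Psi'(p)|$, so $|F'(p)|\asymp1/d$. Differentiating $|F|^2=1$ twice along the boundary yields

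$$|F''(p)|\ge|F'(p)|^2\ge c/d^2.$$

By reflection, $F$ extends univalently to a flat disk of radius $cd$ about $p$. The Koebe distortion theorem and Cauchy's estimate give $|F'''|\le C/d^3$ on the disk of half that radius. Hence $|F''|\ge c/d^2$ on a half-disk in $\mathcal M$ of radius comparable to $d$.

Put $r=\min\{h,d\}$. This half-disk contains at least $c(d/r)^2$ disjoint disks of radius $cr$, each lying in one triangle. Summing (3.5) gives $\|\nabla(F-g)\|\ge cr/d$, which is the first bound.

The first bound implies the second if $\lambda=1$, or if $d\le Kh$ for a fixed $K$. So let $\lambda<1$ and $d>Kh$, with $K$ large. Let $x$ be the incenter of a triangle at a vertex $v\in S$. Then $|\Psi'(x)|\asymp h^{\lambda-1}$ and $|\Psi''(x)/\Psi'(x)|\ge c/h$.

If $v$ is interior, then $1-|\Psi(x)|\ge c$. If $v$ is on the boundary, then $|x-a|\ge Kh/2$. In both cases (2.1) and (2.4) give $|1-\bar b\Psi(x)|\ge c(Kh)^\lambda$. The last term in (2.3) is therefore at most $CK^{-\lambda}/h$. For $K$ large enough,

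$$|F''(x)|\ge c|F'(x)|/h\ge c\,\delta h^{\lambda-2}.$$

Now apply (3.5) to the incircle. ∎

**Lemma 3.3.** *There is $\varepsilon_0>0$ with the following property. Let $f\in\mathcal P_N$ and $E=E_C(f)\le\varepsilon_0$. Then all gaps are at most $CE^{1/4}$, and the harmonic extension $U$ of the boundary map $f/|f|$ has a zero. Each zero of $U$ is the center of a Riemann map $F$ such that*

$$\|\nabla(f-F)\|^2+\int|f-F|^2|F'|^2\le CE,\tag{3.6}$$

$$h/d+h^\lambda\delta\le C\sqrt E.\tag{3.7}$$

*Proof.* Put $\ell_j=|f_{j+1}-f_j|$. If $x_j$ is not a vertex of $\mathcal M$, its star consists of three triangles in one face. The tangential derivative of $f$ is continuous across their common edges, so the jumps of $\partial f$ and $\bar\partial f$ have equal moduli. Therefore

$$\tfrac12(\ell_{j-1}^2+\ell_j^2)=\operatorname{Re}\big(\bar f_j(2f_j-f_{j-1}-f_{j+1})\big)\le C\|\bar\partial f\|_{L^2(\operatorname{star}x_j)}.$$

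Every boundary edge has such an endpoint, so $\sum\ell_j^4\le CE$. Since the gaps are at most $\pi$, this gives the asserted bound on them.

On the $j$th boundary edge, parameterized by $t\in[0,1]$,

$$|f|^2=1-t(1-t)\ell_j^2.\tag{3.8}$$

Thus $f/|f|-f$ vanishes at the endpoints and has Lipschitz constant $O(\ell_j^2/h)$. Extend it by zero on the interior edges, and then to each triangle with a comparable Lipschitz constant. Adding this extension to $f$ gives a map $\tilde f$ with trace $f/|f|$ and

$$\|\nabla(\tilde f-f)\|^2+\|\tilde f-f\|_\infty^2\le CE.$$

Since the signed area depends only on the trace,

$$E_C(U)+\tfrac12\|\nabla(\tilde f-U)\|^2=E_C(\tilde f)\le CE.$$

The trace of $U$ has degree one, so $U$ has a zero. Let $F$ be a Riemann map centered at such a zero, and let $c_k$ be the Fourier coefficients of $U\circ F^{-1}$ on $\partial\mathbb D$. Then $c_0=0$, and we rotate $F$ so that $c_1\ge0$. Parseval's identity and the degree formula for $H^{1/2}$ maps [5] give $\sum|c_k|^2=1=\sum k|c_k|^2$. With $Z=\sum_{k<0}|k||c_k|^2=E_C(U)/(2\pi)$, it follows that

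$$\sum_{k\ge2}(k-1)|c_k|^2=\sum_{k<0}(|k|+1)|c_k|^2\le2Z,\qquad(1-c_1)^2\le1-c_1^2\le3Z.$$

Hence $\|\nabla(U-F)\|^2\le16\pi Z\le CE$, which bounds the first term of (3.6).

The function $(\tilde f-F)\circ F^{-1}$ has mean zero on $\partial\mathbb D$, so the Poincaré inequality on $\mathbb D$ bounds the second term. Finally, (3.7) follows from Lemma 3.2 when $\varepsilon_0$ is small. ∎

## 4. Least-energy maps and their collapse

We say that a sequence $f_N$ *collapses* if $\|f_N-\zeta_N\|\to0$ for some unimodular constants $\zeta_N$.

The two terms of (3.7) compete. Moving the center toward the boundary reduces the error at the dominant vertices but increases the error near the center. Near a boundary point of exponent $\sigma\ge1$, they balance at the scale

$$r_\sigma=h^{(1-\lambda)/(1+\sigma)},\qquad h/r_\sigma=h^\lambda r_\sigma^{\sigma}=h^{(\lambda+\sigma)/(1+\sigma)}.$$

**Theorem 4.1.** *Let $f_N$ minimize $E_C$ on $\mathcal P_N$. For large $N$, the map $f_N$ is a nonconstant local minimizer, and*

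$$E_C(f_N)\asymp h^{2(\lambda+\mu)/(1+\mu)}.$$

*(i) If $\lambda=1$, every subsequence of $(f_N)$ has a further subsequence that converges uniformly and in $H^1$ to a Riemann map.*

*(ii) If $\lambda<1$, then $(f_N)$ collapses, and every zero of $f_N$ has distance $\asymp r_\mu$ from $\partial\mathcal M$. If also $\mu>1$, every zero has distance $\asymp r_\mu$ from the set of boundary vertices of exponent $\mu$.*

*Proof.* Write $r=r_\mu$. Choose a boundary point $u$ of exponent $\mu$ and a Riemann map $F$ with $|a-u|\asymp d\asymp r$. By Lemma 3.1, $IF\in\mathcal P_N$ for large $N$, and

$$E_C(f_N)\le E_C(IF)\le Ch^2/r^2\to0.$$

By Lemma 3.3 the gaps of $f_N$ tend to zero, so $f_N$ is a local minimizer on $\mathcal A_N$.

Let $F_N$ be the Riemann map given by that lemma, and let $a,b,d,\delta$ now refer to $F_N$. From (3.7),

$$d\ge cr,\qquad\delta\le Ch^{1-\lambda}/r=Cr^\mu.$$

By (2.2), this forces $d\asymp r$ and $\omega(a,d)\le Cr^{\mu-1}$. Applying (3.7) again gives $E_C(f_N)\ge ch^2/r^2$.

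Suppose that $\lambda<1$, so that $r\to0$. If $v$ is the boundary vertex of $\mathcal M$ nearest to $a$, then

$$(|a-v|+r)^{\lambda_v-1}\le Cr^{\mu-1}.$$

If $\mu>1$, this implies $\lambda_v=\mu$ and $|a-v|\le Cr$ for large $N$. If $\mu=1$, it keeps $a$ away from the reentrant corners.

Thus Lemma 3.1 applies to $F_N$ with a fixed $K$, taking for $u$ either $v$ or a boundary point nearest to $a$. It also applies if $\lambda=1$, since then $d\asymp1$. By (3.6), $|f_N-F_N|\le Ch/r$ at some point. Applying (3.1) to $f_N-IF_N$ now gives

$$\|f_N-F_N\|_\infty\le C(h/r)\sqrt{\log N}\to0.\tag{4.1}$$

If $\lambda=1$, the family $(F_N)$ is precompact, and (i) follows. If $\lambda<1$, then $d\to0$, so $(f_N)$ collapses. At a zero $x$ of $f_N$ we have $F_N(x)=o(1)$. Hence $|\Psi(x)-b|=o(\delta)$, and $|x-a|=o(d)$ by (2.1) and (2.2). This proves (ii). ∎

**Theorem 4.2.** *Suppose that $\lambda<1$, and let $u$ be a boundary vertex of exponent $\sigma>1$. For large $N$ there are local minimizers $f_N\in\mathcal P_N$ that collapse, have energy $\asymp h^{2(\lambda+\sigma)/(1+\sigma)}$, and have all their zeros at distance $\asymp r_\sigma$ from $u$.*

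*Proof.* Write $r=r_\sigma$. Choose $\rho_0>0$ so that no other vertex of $\mathcal M$ lies within $3\rho_0$ of $u$, and let $B$ be the ball of radius $\rho_0$ about $u$. Let $f_N$ minimize $E_C$ on $\mathcal P_N$ subject to $\int_B|\nabla f|^2\ge\pi$.

For large $N$, the interpolant of a Riemann map with $|a-u|\asymp d\asymp r$ satisfies this constraint. So $E_C(f_N)\le Ch^2/r^2$ by Lemma 3.1. Lemma 3.3 then gives a Riemann map $F_N$ with $d\ge cr$ and $\delta\le Cr^\sigma$.

As $\delta\to0$, the Dirichlet energy of $f_N$ concentrates at the center $a$ of $F_N$. The constraint therefore gives $|a-u|\le2\rho_0$. In this region (2.2) reads $\delta\asymp d\,|a-u|^{\sigma-1}$, whence

$$cr\le d\le|a-u|\le Cr.$$

It follows that $\int_B|\nabla f_N|^2\to2\pi$. The constraint is inactive and the gaps are small, so $f_N$ is a local minimizer. The remaining assertions follow from (3.7) and the argument for (4.1). ∎

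## 5. Nonexistence of convergent local minimizers

Theorem 4.1 leaves open whether local minimizers of higher energy can converge. Throughout this section $\lambda<1$, and $N$ runs through any sequence tending to infinity.

We say that $f_N\in\mathcal A_N$ *converges to* a Riemann map $F$ if $f_N\to F$ almost everywhere on $\partial\mathcal M$. This follows from pointwise convergence on $\mathcal M$ and, along a subsequence, from weak $H^1$ convergence.

Convergence in this sense implies that the gaps and $\max_j|f_N(x_j)-F(x_j)|$ tend to zero. Indeed, choose finitely many points of convergence whose images cut the circle into short arcs. By (3.8), $f_N$ has the same limits at suitable adjacent boundary vertices. The ordering of the angles controls all vertices in between.

A function $\varphi\in V_N$ is *feasible* at $f$ if $\varphi_j=\mathrm i\xi_jf_j$ with $\xi_j\in\mathbb R$, and $\xi_{j+1}\ge\xi_j$ whenever the $j$th gap vanishes. We call $f$ *stationary* if

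$$\langle\bar\partial f,\bar\partial\varphi\rangle\ge0\quad\text{for every feasible }\varphi.\tag{5.1}$$

Local minimizers are stationary. We first construct feasible directions that point toward a competitor.

**Lemma 5.1.** *Let $f\in\mathcal A_N$ and $g\in\mathcal P_N$ with $|g|\le2$. Put $e=g-f$, and suppose that $\eta=\max_j|e_j|\le1/4$. There is $q\in V_N$ such that $I(\chi(f)(e+q))$ is feasible at $f$ for every function $\chi\ge0$ on $\mathbb C$, and*

$$\|q\|_\infty\le C\eta^2,\qquad\|\nabla q\|\le C\eta\,(\|\nabla e\|+\|e\nabla g\|).$$

*Proof.* Let $\hat e$ be the nearest-point projection of $e$ onto the disk of radius $\eta$ about $0$. Set

$$P(w)=-(1-w)\log(1-w)-w,\qquad q=I\big(gP(\bar g\hat e)\big).$$

Since $P(0)=P'(0)=0$, the bounds follow by estimating the nodal values and their differences along edges.

At a boundary vertex, $e_j+q_j=\mathrm i\xi_jf_j$, where $\xi_j=\arg(g_j/f_j)\in(-\pi/2,\pi/2)$. If the $j$th gap of $f$ vanishes, then $\xi_{j+1}-\xi_j$ is the $j$th gap of $g$, and $\chi(f_{j+1})=\chi(f_j)$. This proves feasibility. ∎

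We will use the following consequence of (3.1)–(3.4) and the inverse estimate. If $(F_N)$ is a precompact family of Riemann maps and $\|f_N-F_N\|_{H^1}\le Ch^\lambda$, then

$$\|f_N-F_N\|_\infty\le Ch^\lambda\sqrt{\log N},\qquad h\|\nabla f_N\|_\infty\to0,\qquad R(f_N)=o(h^\lambda).\tag{5.2}$$

**Lemma 5.2.** *Suppose that stationary maps $f_N$ converge to a Riemann map $F$. Then $E_C(f_N)\asymp h^{2\lambda}$, and there are Riemann maps $F_N\to F$ with $\|f_N-F_N\|_{H^1}\le Ch^\lambda$.*

*Proof.* Let $G_N\to F$ be any Riemann maps. Apply Lemma 5.1 with $g=IG_N$ and $\chi=1$, noting that $\eta\to0$. By (5.1), $\|\bar\partial f_N\|\le\|\bar\partial g\|+\|\bar\partial q\|$. Thus (3.3) gives

$$\|\bar\partial f_N\|\le Ch^\lambda+o(1)\,\|f_N-IG_N\|_{H^1}.\tag{5.3}$$

First take $G_N=F$. Since $A(f_N)\le\pi$, the last norm is at most $C(1+\|\bar\partial f_N\|)$. Hence $E_C(f_N)\to0$. Every weak $H^1$ limit of $f_N$ is then holomorphic with the same trace as $F$, so $f_N\rightharpoonup F$.

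Let $F_N$ be given by Lemma 3.3. Then $\nabla F_N\rightharpoonup\nabla F\ne0$, so $(F_N)$ is precompact and $F_N\to F$. By (3.6), $\|f_N-F_N\|_{H^1}\le C\|\bar\partial f_N\|$. Taking $G_N=F_N$ in (5.3) and absorbing the last term gives $\|\bar\partial f_N\|\le Ch^\lambda$. The lower bound on the energy is (3.7). ∎

The next lemma says that such a sequence asymptotically minimizes every weighted conformal energy among nearby maps.

**Lemma 5.3.** *Let $f_N$ be as in Lemma 5.2, and let $g_N\in\mathcal P_N$ satisfy $\|g_N-f_N\|_{H^1}\le Ch^\lambda$. For every continuous $\kappa\ge0$ on $\mathcal M$,*

$$\int\kappa|\bar\partial f_N|^2\le\int\kappa|\bar\partial g_N|^2+o(h^{2\lambda}).$$

*Proof.* We first show that

$$h^{-\lambda}\bar\partial f_N\rightharpoonup0\quad\text{in }L^2.\tag{5.4}$$

Let $y$ be a weak $H^1$ limit of a subsequence of $y_N=h^{-\lambda}(f_N-IF_N)$. By (3.3) and (3.4), $h^{-\lambda}\bar\partial IF_N\rightharpoonup0$. Hence $h^{-\lambda}\bar\partial f_N\rightharpoonup\bar\partial y$ along this subsequence.

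At boundary vertices, $2\operatorname{Re}(\bar F_Ny_N)=-h^\lambda|y_N|^2$. Moreover, $\|y_N\|_\infty\le C\sqrt{\log N}$, and $F_N$ varies by $O(h^\lambda)$ on each edge. Thus $\operatorname{Re}(\bar Fy)=0$ on $\partial\mathcal M$.

Let $\Phi\in C_c^\infty(\mathbb C,\mathbb C)$ be tangent to the unit circle along that circle. Both $\pm I(\Phi\circ f_N)$ are feasible. By (3.2) and (5.2), $\nabla I(\Phi\circ f_N)\to\nabla(\Phi\circ F)$ in $L^2$. Therefore

$$\langle\bar\partial y,\bar\partial(\Phi\circ F)\rangle=0.$$

The boundary condition lets us write $y\circ F^{-1}(w)=\mathrm iw\,\Xi(w)+\Phi_0(w)$, with $\Xi\in H^1(\mathbb D)$ real and $\Phi_0\in H_0^1(\mathbb D)$. So $y\circ F^{-1}$ is an $H^1$ limit of such fields $\Phi$. By conformal invariance we may pass to this limit, and we get $\|\bar\partial y\|^2=0$. This proves (5.4).

Now apply Lemma 5.1 to $f_N$ and $g_N$, and put $p=e+q$. By (3.1), $\|e\|_\infty\le Ch^\lambda\sqrt{\log N}$. Hence $\|q\|_{H^1}=o(h^\lambda)$ and $\|p\|_\infty\to0$. For $0\le\chi\in C_c^\infty(\mathbb C)$, the interpolation estimate and (5.2) give

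$$\|\nabla I(\chi(f_N)p)-\nabla(\chi(f_N)p)\|\le Ch\|\nabla f_N\|_\infty\|\nabla p\|+C\|p\|_\infty R(f_N)=o(h^\lambda).$$

Thus (5.1) yields

$$0\le\langle\bar\partial f_N,\chi(f_N)\bar\partial e\rangle+\langle\bar\partial f_N,p\,\bar\partial(\chi\circ f_N)\rangle+o(h^{2\lambda}).\tag{5.5}$$

The sequence $h^{-\lambda}p\,D\chi(f_N)\nabla f_N$ is precompact in $L^2$. To see this, replace $\nabla f_N$ by $\nabla F_N$, at a cost of $O(\|p\|_\infty)$. Then $D\chi(f_N)\nabla F_N$ converges in $L^s$ for some $s>2$, while $h^{-\lambda}p$ is precompact in $L^t$ for every finite $t$. By (5.4), the second term of (5.5) is therefore $o(h^{2\lambda})$.

Since $|\bar\partial g_N|^2\ge|\bar\partial f_N|^2+2\operatorname{Re}(\bar\partial f_N\overline{\bar\partial e})$ and $f_N\to F$ uniformly, the assertion holds for $\kappa=\chi\circ F$. Uniform approximation gives the general case. ∎

**Theorem 5.4 (Balancing condition).** *Suppose that $\lambda<1$ and that local minimizers $f_N$ converge to a Riemann map $F$. Put $w_v=F(v)$. Then there are weights $\nu_v\ge0$, $v\in S$, with sum $1$, such that*

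$$\sum_{v\in S}\nu_vw_v=0,\qquad 2\sum_{v\in S}\nu_v|w_v|^2\ge1+3\Big|\sum_{v\in S}\nu_vw_v^2\Big|.\tag{5.6}$$

*Proof.* Apply Lemma 5.3 with $g_N=IF_N$ and with $\kappa$ vanishing near $S$. By (3.4) and Lemma 5.2, the probability measures with densities $2|\bar\partial f_N|^2/E_C(f_N)$ concentrate on $S$. Pass to a subsequence along which they converge weakly, and let $\nu_v$ be the limiting mass at $v$.

For $|b|\le1/4$, the map $I(M_b\circ f_N)$ belongs to $\mathcal A_N$, because $M_b$ preserves cyclic order. Hence

$$J_N(b)=E_C\big(I(M_b\circ f_N)\big)/E_C(f_N)$$

has a local minimum at $b=0$. By (3.2) and (5.2), uniformly in $b$,

$$\bar\partial I(M_b\circ f_N)=M_b'(f_N)\,\bar\partial f_N+o(h^\lambda)\quad\text{in }L^2.\tag{5.7}$$

The derivatives of $M_b(w)$ with respect to $\operatorname{Re}b$ and $\operatorname{Im}b$ are again holomorphic in $w$. So (5.7) also holds after one or two such differentiations. Consequently $J_N$ converges in $C^2$ to

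$$J(b)=\sum_v\nu_v|M_b'(w_v)|^2=\sum_v\nu_v\frac{(1-|b|^2)^2}{|1+\bar bw_v|^4}.$$

Its expansion at the origin is

$$J(b)=1-4\operatorname{Re}\Big(\bar b\sum\nu_vw_v\Big)+|b|^2\Big(4\sum\nu_v|w_v|^2-2\Big)+6\operatorname{Re}\Big(\bar b^2\sum\nu_vw_v^2\Big)+O(|b|^3).\tag{5.8}$$

The linear part must vanish and the quadratic part must be nonnegative. These are the two conditions in (5.6). ∎

**Theorem 5.5 (Nonconvergence).** *Suppose that $\lambda<1$ and that one of the following holds:*

*(a) there are at most two dominant vertices;*

*(b) some Riemann map sends all dominant vertices into $\{|w|<1/\sqrt2\}$.*

*Then no sequence of local minimizers with $N\to\infty$ converges to a Riemann map. Moreover, every sequence of local minimizers with positive gaps and bounded energy collapses.*

*Proof.* For the first assertion, we show that (5.6) cannot hold. In case (a), its first condition puts the points of positive weight on a line through the origin. Then $|\sum\nu_vw_v^2|=\sum\nu_v|w_v|^2$, which violates the second condition.

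For (b), note that a disk automorphism maps $\{|w|\le\rho\}$ onto a Euclidean disk of radius at most $\rho$. So the points $w_v$ lie in a disk with some center $w_0$ and radius less than $1/\sqrt2$. As their weighted mean is zero,

$$\sum\nu_v|w_v|^2\le\sum\nu_v|w_v-w_0|^2<\tfrac12.$$

This again violates the second condition.

For the last assertion, the sequence is bounded in $H^1$. Let $f$ be a weak subsequential limit. Variations that vanish on the boundary show that $f$ is harmonic. By Helly's theorem and $\sum\ell_j\le2\pi$, its trace is $\mathrm e^{\mathrm i\theta}$, where $\theta$ is nondecreasing with total increase at most $2\pi$.

Let $\Xi$ be real, continuous, and smooth on each face. As no gap vanishes, both $\pm I(\mathrm i\Xi f_N)$ are feasible. They differ from $\pm\mathrm i\Xi f_N$ by $O(h)$ in $H^1$. Since $\langle\bar\partial f_N,\mathrm i\Xi\bar\partial f_N\rangle=0$, passing to the limit in (5.1) gives $\langle\bar\partial f,\mathrm if\bar\partial\Xi\rangle=0$. By density this holds for all real $\Xi\in H^1$. The area is constant along $\mathrm e^{\mathrm it\Xi}f$, so the Dirichlet energy is critical under these variations.

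A harmonic $H^1$ map on the disk with unimodular trace and this criticality property is a constant, a finite Blaschke product, or the conjugate of one ([1], [14, Theorem 4.25]). The properties of $\theta$ leave only constants and Riemann maps. The first assertion excludes Riemann maps, so the sequence collapses. ∎

*Remark 5.6.* For a fixed combinatorial mesh, the vertex exponents are pairwise distinct for almost all admissible edge lengths. Indeed, they are analytic on the convex set of such lengths. Under vertex scaling, the Jacobian of the angle sums is a nonzero multiple of the cotangent Laplacian [15], whose range consists of the vectors with sum zero. We can therefore increase $\alpha_u$ while decreasing $\alpha_v$, so $\lambda_u-\lambda_v$ is not identically zero. Hence (a) holds for almost every mesh with $\lambda<1$.

## 6. Symmetric meshes and examples

We now show that "two" cannot be replaced by "three" in Theorem 5.5 (a). Let $\gamma$ be an orientation-preserving simplicial isometry of $\mathcal M$ of order $k\ge3$. It is a conformal automorphism of finite order. So there is a Riemann map $F$ with $F\circ\gamma=\zeta F$, where $\zeta$ is a primitive $k$th root of unity.

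**Theorem 6.1.** *In this situation, suppose that $\lambda<1$ and that $|F(v)|>1/\sqrt2$ for all $v\in S$. Then there are local minimizers $f_N$, defined for all large $N$, that converge uniformly to $F$.*

*Proof.* Let $f_N^*$ minimize $E_C$ among the maps in $\mathcal P_N$ with $f\circ\gamma=\zeta f$. Comparison with $IF$ gives $E_C(f_N^*)\le Ch^{2\lambda}$. The harmonic extension in Lemma 3.3 is equivariant, so it vanishes at the center of $F$. After a rotation, $\|f_N^*-F\|_{H^1}\le Ch^\lambda$.

The gaps of $f_N^*$ are small, so (5.1) holds for equivariant feasible directions. Replacing any feasible $\varphi$ by $\frac1k\sum_{l=1}^k\zeta^{-l}\varphi\circ\gamma^l$ preserves both feasibility and the left side of (5.1). Thus $f_N^*$ is stationary, and Lemmas 5.2 and 5.3 apply to it.

Along a subsequence, define weights $\nu_v$ and the function $J$ from $f_N^*$ as in the proof of Theorem 5.4. The weights are invariant under $\gamma$, so $\sum\nu_vw_v=\sum\nu_vw_v^2=0$. By (5.8), there is $\varepsilon\in(0,1/5)$, independent of the subsequence, such that

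$$J(b)>1\quad\text{for }0<|b|\le\varepsilon.\tag{6.1}$$

Put $m(f)=\frac1\pi\int f|F'|^2$. Then $m(f_N^*)=0$ by symmetry, and $m(M_b\circ F)=b$ by the mean value property. Let $f_N$ minimize $E_C$ on $\{f\in\mathcal P_N:|m(f)|\le\varepsilon\}$, so that $E_C(f_N)\le E_C(f_N^*)$. Let $F_N$ be the Riemann maps given by Lemma 3.3.

The family $(F_N)$ is precompact. Otherwise a subsequence of $(f_N)$ would converge weakly in $H^1$ to a constant. That constant would be unimodular by (3.8), contrary to $|m(f_N)|\le\varepsilon$. Hence $\|f_N-F_N\|_{H^1}\le Ch^\lambda$, and (5.2) holds.

After a rotation, $F_N=M_{b_N}\circ F$ with $b_N=m(f_N)+o(1)$. Take any subsequence along which $b_N\to b$ and the weights above are defined. Set $g_N=I(M_{-b_N}\circ f_N)$, which lies in $\mathcal P_N$ for large $N$. Since $M_{-b_N}\circ F_N=F$, estimates (3.2), (3.3), and (5.2) give $\|g_N-F\|_{H^1}\le Ch^\lambda$.

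Also $1/M_{-b_N}'(f_N)\to M_b'(F)$ uniformly. Using (5.7), and then Lemma 5.3 for $f_N^*$ and $g_N$, we obtain

$$E_C(f_N)=2\int|M_b'(F)|^2|\bar\partial g_N|^2+o(h^{2\lambda})\ge\big(J(b)-o(1)\big)E_C(f_N^*).$$

Therefore $J(b)\le1$, and $b=0$ by (6.1). It follows that $b_N\to0$. The constraint on $m$ is inactive for large $N$, so the $f_N$ are local minimizers. They converge uniformly to $F$ by (5.2). ∎

If $S$ is a single orbit of $\gamma$, Theorems 5.5 and 6.1 identify $|F(v)|=1/\sqrt2$ as the exact threshold for the existence of convergent local minimizers. They do not decide the case of equality.

*Example 6.2.* For any triangulation of the L-shaped union of three squares, $\lambda=2/3$ and $\mu=2$. There is one dominant vertex, so no sequence of local minimizers converges to a Riemann map. Each of the five convex corners traps a local minimizer whose zeros lie at distance $\asymp h^{1/9}$ from it. These maps have energy $\asymp h^{16/9}$, whereas the interpolant of a fixed Riemann map has energy $\asymp h^{4/3}$.

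*Example 6.3.* Erect a square on the outside of each side of a triangle, and cut the squares along diagonals in a cyclically consistent way. An angle $\alpha$ of the triangle becomes a reentrant corner of angle $\pi+\alpha$. By Theorems 5.5 and 6.1, local minimizers converging to a Riemann map exist if and only if the triangle is equilateral.

## 7. Concluding remarks

For almost every mesh with a saddle vertex or a reentrant corner, the local minimizers of the unnormalized CEM cannot converge to a Riemann map under subdivision. The least-energy maps become increasingly conformal, but they lower their energy by compressing almost the entire surface toward one point of the circle. A small conformal energy alone therefore does not certify a usable disk parameterization.

These results concern a fixed polyhedral metric. They do not cover finer and finer samplings of a smooth surface, and they do not say which local minimizer a given iteration reaches. We have also not addressed the injectivity of the local minimizers constructed here. When $\lambda$ is close to $1$, the exponent $(1-\lambda)/(1+\mu)$ is small, so the collapse may be invisible at practical resolutions.
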